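\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Thompson Sampling with Inventory Updating Attains the\\
Optimal Bayesian Regret Rate in Network Revenue Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study price-based network revenue management with unknown demand.
A seller chooses among finitely many price vectors over $T$ periods, and sales draw on resources that cannot be replenished.
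Ferreira, Simchi-Levi and Wang (2018) proposed two Thompson sampling algorithms for this problem.
TS-fixed plans with the initial inventory, and TS-update re-solves with the remaining inventory.
TS-update did better in their experiments, but they proved the same $O(\sqrt T)$ Bayesian regret for both.
We show that TS-update, unmodified, has Bayesian regret $O(\ln^2T)$ whenever inventory is proportional to $T$ and the prior on mean demand has a bounded density.
The bound holds for every network and price menu, with no nondegeneracy assumption.
For Bernoulli demand and a prior density bounded away from zero, no policy has a better rate.
In contrast, TS-fixed loses $\Omega(\sqrt T)$ even with a single product.
The upper bound also covers general bandits with knapsacks.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Online retailers often sell a fixed stock during a short season with little advance knowledge of demand.
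A posted price then has three effects: it earns revenue, it reveals information, and it uses inventory.
The last effect is itself uncertain, because the rate at which a price depletes the stock is the very quantity that the seller is trying to learn.

\citet{FSW} gave two simple algorithms for this problem.
In each period, both draw a demand model from the posterior, solve a linear program (LP) for that model, and choose a price at random according to the solution.
TS-fixed constrains the LP by the initial inventory per period.
TS-update uses the remaining inventory per remaining period.
The authors proved a Bayesian regret of order $\sqrt T$ for each, although their experiments favor TS-update.
Their analysis leaves open whether updating improves the order of the regret, and what the true order is.

We answer these questions with an idea that \citet{Xu} uses for an assignment problem with known resource consumption.
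The optimal basis of an LP, and its gap to the other bases, survive a small change in capacity.
Re-solving keeps the capacity within that tolerance until late in the horizon.
A gap-dependent bandit analysis can therefore be run on the changing LPs.
Three obstacles arise in the pricing problem.
The constraint matrix is unknown.
Sampled plans may leave capacity unused, so the capacity can drift out of the tolerance early.
Finally, a continuous prior contains instances arbitrarily close to degeneracy, so the bound must be linear in the inverse gap if its average is to be polylogarithmic.

We make two contributions.
First, we prove that TS-update has Bayesian regret $O(\ln^2T)$ under every prior with bounded density (Theorem~\ref{thm:main}).
To our knowledge, no policy was previously known to have polylogarithmic Bayesian regret for this class of problems.
Second, we show that the rate is optimal and that it is lost without updating (Theorems~\ref{thm:lower} and~\ref{thm:fixed}).
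Table~\ref{tab:lit} places these results among earlier ones.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Reference}&\textbf{Policy}&\textbf{Setting}&\textbf{Total Regret}\\
\midrule
\citet{FSW}&TS-fixed, TS-update&Any prior&$O(\sqrt T)$, Bayesian\\
\citet{LSY}&Two-phase UCB&Nondegenerate LP&$O(\ln T)$, per instance\\
\citet{Ats}&BayesUCB&No inventory&$O(\ln^2T)$, Bayesian\\
\citet{Xu}&Re-solving UCB&Known consumption&$O(\ln^3T)$, per instance\\
\addlinespace
\textbf{Theorem \ref{thm:main}}&TS-update&Density bounded above&$O(\ln^2T)$, Bayesian\\
\textbf{Theorem \ref{thm:lower}}&Every policy&Density bounded below&$\Omega(\ln^2T)$, Bayesian\\
\textbf{Theorem \ref{thm:fixed}}&TS-fixed&One product, uniform prior&$\Omega(\sqrt T)$, Bayesian\\
\bottomrule
\end{tabular}
\caption{Dependence of regret on $T$. The two lower bounds are for Bernoulli demand.}
\label{tab:lit}
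\end{table}

\section{Literature Review}

\subsection{Bayesian Bandits and Thompson Sampling}
For bandits without constraints, \citet{Lai} showed that the optimal Bayesian regret has order $\ln^2T$ under regular priors.
\citet{Ats} proved finite-time bounds of this order for upper confidence bound (UCB) policies, and noted that an extension to Thompson sampling is not immediate.
We follow both papers in integrating a gap-dependent bound over the prior.
From \citet{RVR} we take the use of confidence sets together with the fact that the sample and the truth have the same conditional law.
Discarding confidence widths that are small relative to a gap is the clipping device of \citet{SJ}.

\subsection{Bandits with Knapsacks}
Pricing on a network with unknown demand was studied by \citet{BZ}.
It is an instance of bandits with knapsacks, where the worst-case regret has order $\sqrt T$ up to logarithms \citep{BKS,AD}.
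Logarithmic bounds for a fixed instance were obtained under nondegeneracy or related conditions by \citet{FJ}, \citet{SS} and \citet{LSY}.
These results concern other algorithms, and averaging them does not give our rate.
For example, the bound of \citet{LSY} has a term of order $\chi^{-2}$, where $\chi$ is the smallest positive entry of the LP solution.
If $\chi$ has a positive density near zero, this term averages to order $T^{1/4}$ even after it is capped at $\sqrt T$.

\subsection{Re-Solving in Revenue Management}
With known demand, \citet{JK} used a martingale analysis of the remaining capacity to prove bounded loss for nondegenerate LPs.
Degenerate problems with known demand are treated by \citet{BW}, \citet{VBG}, and a recent preprint on logit choice \citep{MNL}.
At a degenerate instance, the LP value can exceed the optimal revenue by order $\sqrt T$ \citep{Chen}.
Some condition on the prior is therefore necessary for a bound like ours.

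The work closest in method is \citet{Xu}.
It combines the capacity martingale with an extreme-point gap argument of the kind introduced by \citet{DHK}.
We borrow this plan, but use none of that paper's results.
We measure the gap by a distance to degeneracy, in the spirit of the LP condition number of \citet{CC}.

\subsection{Paper Organization}
We state the model in \S\ref{sec:model}, and the algorithm and benchmark in \S\ref{sec:policy}.
The sensitivity of the LP and the motion of the capacity are studied in \S\ref{sec:dev}.
We prove the upper bound in \S\ref{sec:regret} and the lower bounds in \S\ref{sec:lower}, and conclude in \S\ref{sec:con}.
The appendix contains the proofs of the three lemmas.

\section{Model}
\label{sec:model}

There are $T\ge2$ periods, $N$ products and $M$ resources.
A unit of product $i$ uses $A_{ji}\ge0$ units of resource $j$.
The initial inventory is $Tb$, where $b\in\R^M$ has positive entries.
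In period $t$ the seller chooses $k_t\in\{0,1,\dots,K\}$.
Action $k\ge1$ posts the price vector $p_k\in\R^N_+$.
Action $0$ shuts off demand, and we set $p_0=0$.

An unknown parameter $\theta$ is drawn from a known prior.
The seller observes the demand vector $D_t$ after choosing $k_t$.
Given $\theta$, the past and $k_t=k$, its law depends only on $(\theta,k)$ and has mean $d_k=d_k(\theta)$, with $d_0=0$.
Demand is bounded, and we choose units so that
\begin{equation}
\label{eq:units}
D_t\in[0,1]^N,\qquad \|p_k\|_1\le1\ \text{ for all }k,\qquad \sum_iA_{ji}\le1\ \text{ for all }j.
\end{equation}
If the inventory covers $AD_t$, the seller uses that amount and earns $p_{k_t}\cdot D_t$.
Otherwise a \emph{shortage} occurs and no further revenue is earned.
Our upper bound also holds under any rule that permits further sales, since they only add revenue.

Taking $N=M+1$, $A=[\,0\mid I\,]$ and $p_k=(1,0,\dots,0)$ for $k\ge1$ gives general bandits with knapsacks.
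The first coordinate of $D_t$ is then the reward, and the others are the consumptions.

\subsection{Summary of notation}
\begin{itemize}
\item $\|\cdot\|$ is the largest absolute entry of a vector or matrix. By \eqref{eq:units}, $\|Av\|\le\|v\|$.
\item $d=(d_1,\dots,d_K)\in[0,1]^{N\times K}$ is the mean demand matrix, and $r_k=p_k\cdot d_k\in[0,1]$.
\item $dx=\sum_kx_kd_k$ for a probability vector $x=(x_0,\dots,x_K)$.
\item $n_t=T-t+1$ and $B_t$ are the time and inventory left at the start of period $t$, and $b_t=B_t/n_t$.
\item $H_t$ is the history before period $t$, including the algorithm's earlier random draws.
\item $m_{kt}$ is the number of times action $k$ is used before period $t$.
\item $\Lambda=2/\min\{1,\min_jb_j\}$, $L=\ln(2NKT)$ and $\gamma=1/(32K)$. Here $b_j$ is the $j$th entry of $b$.
\item A tilde marks a quantity computed from the sampled demand matrix $\tilde d$.
\end{itemize}

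\subsection{Stochastic formulation and optimal policy}
A policy chooses $k_t$ from $H_t$, possibly at random.
Let $\TR^{ALG}(\theta)$ be the expected revenue of a policy $ALG$ given $\theta$.
Let $\TR^{opt}(\theta)$ be its supremum over policies.
This is what a seller who knows $\theta$ can earn.

\section{Policy and Benchmark}
\label{sec:policy}

\subsection{Summary of main ideas}
Each instance $d$ has a margin $\eps(d)$ within which the structure of its LP does not change.
We show that, in expectation, period $t$ contributes to the regret only if the posted price is still uncertain at scale $\eps$, or if $O(L/\eps^2)$ periods remain.
Both kinds of period cost $O(L/\eps)$ in total.
The margin is below $h$ with probability $O(h)$, so averaging costs one more logarithm.

The main difficulty is capacity that earlier sampled plans left unused.
This surplus can carry $b_t$ to a degenerate point, and we do not try to prevent that.
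Instead we show that the extra learning error it causes is at most the extra LP value it supplies.
The two terms then cancel in the regret.

\subsection{Online Algorithm TS-update}
For a demand matrix $d$ and a capacity $q\ge0$, define
\begin{equation}
\label{eq:LP}
V(d,q)=\max\Big\{r\cdot x\ :\ A\,dx+s=q,\ \ \sum_{k=0}^Kx_k=1,\ \ x,s\ge0\Big\}.
\end{equation}
Fix any measurable rule that selects an optimal solution $z=(x,s)$ for each $(d,q)$.
In period $t$, the algorithm of \citet{FSW} does the following.
\begin{enumerate}
\item Draw $\tilde\theta_t$ from the posterior given $H_t$, and set $\tilde d_t=d(\tilde\theta_t)$.
\item Solve \eqref{eq:LP} at $(\tilde d_t,b_t)$ to obtain $(\tilde x_t,\tilde s_t)$.
\item Draw $k_t$ from $\tilde x_t$, observe $D_t$, and update the inventory and the posterior.
\end{enumerate}
TS-fixed uses $b$ in place of $b_t$ in Step 2.
So that all variables are defined in every period, we let these steps continue after a shortage, with frozen inventory and no revenue.

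\subsection{Benchmark}
The LP \eqref{eq:LP} has an action column $a_k(d)=(Ad_k,1)$ with objective coefficient $r_k$ for each $k=0,\dots,K$.
It also has a slack column $(e_j,0)$ with coefficient $0$ for each resource $j$.
We write $a_i(d)$ and $r_i(d)$ for a column of either kind and its coefficient.
The columns span $\R^{M+1}$, and a \emph{basis} is a set of $M+1$ independent columns.

A dual vector $y=(\lambda,\mu)\in\R^M\times\R$ has reduced costs $\pi_i=y\cdot a_i(d)-r_i(d)$, and is feasible if $\pi\ge0$.
The dual vector of a basis is the one whose reduced costs vanish on that basis.
The reduced cost of slack $j$ is $\lambda_j$, and that of action $0$ is $\mu$.
For any $z=(x,s)$ with $\sum_kx_k=1$,
\begin{equation}
\label{eq:pair}
\ip z\pi=y\cdot(A\,dx+s,\,1)-r\cdot x .
\end{equation}
Since $V\le1$ and $\mu\ge0$, an optimal dual vector has $\|\lambda\|_1\le\Lambda$ whenever all entries of $q$ are at least $1/\Lambda$.
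We let $y^\circ=(\lambda^\circ,\mu^\circ)$ be the dual vector of an optimal basis at $(d,b)$, meaning one that is both primal and dual feasible.

The Bayesian regret of a policy is
\[
\Reg(ALG)=\E\big[\,TV(d,b)-\TR^{ALG}(\theta)\,\big].
\]
Our $O(\ln^2T)$ bound needs only the following assumption.

\begin{assumption}
\label{ass:density}
Under the prior, $d$ has a density on $[0,1]^{N\times K}$ that is bounded by some $\bar f$.
\end{assumption}

The assumption allows dependence across products and prices.
It holds for independent uniform priors, and for independent Beta priors with parameters at least one.
The following standard fact justifies the benchmark.

\begin{proposition}
\label{prop:bench}
For every $\theta$, $\TR^{opt}(\theta)\le TV(d,b)+\Lambda$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:bench}]
Fix $\theta$ and a policy.
Let $\tau$ be the period of the shortage, or $T$ if there is none.
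Each entry of $\sum_{t\le\tau}AD_t$ exceeds that of $Tb$ by at most one.
Since $r_k\le\mu^\circ+\lambda^\circ\cdot Ad_k$, the expected revenue is at most
\[
\E\sum_{t\le\tau}r_{k_t}\le T\mu^\circ+\lambda^\circ\cdot\E\sum_{t\le\tau}AD_t\le TV(d,b)+\Lambda.\qedhere
\]
\end{proof}

\section{Deviation from the Initial Capacity Rate}
\label{sec:dev}

\subsection{Re-solving under perturbations of $d$ and $b$}
For sets $S$ of columns, consider the following polynomials in $(d,v)\in\R^{N\times K}\times\R^N$:
\begin{align*}
\text{(a)}\quad&\det[\,a_i(d):i\in S\,],&|S|&=M+1,\\
\text{(b)}\quad&\det[\,(a_i(d),r_i(d)):i\in S\,],&|S|&=M+2,\\
\text{(c)}\quad&\det[\,(b+Av,1),\ a_i(d):i\in S\,],&|S|&=M.
\end{align*}
Each is affine in every one of the blocks $d_1,\dots,d_K,v$ separately.
Let $\mathcal P$ be the family of those that are not identically zero.

\begin{definition}
The \emph{margin} $\eps(d)$ is the largest $\eps\in[0,1]$ such that no $P\in\mathcal P$ has a zero $(d',v)$ with $\|d'-d\|<\eps$ and $\|v\|<\eps$.
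\end{definition}

Leaving out the identically zero polynomials lets us allow redundant resources and ties that persist for all $d$.
The algorithm does not use the margin.

\begin{proposition}
\label{prop:sens}
Suppose that $\eps=\eps(d)>0$.
\begin{itemize}
\item[i)] Let $S$ be a basis for $d$ with reduced costs $\pi\ge0$, and let $\|d'-d\|\le\eps/(4K)$.
Then $S$ is a basis for $d'$, and its reduced costs there satisfy $\pi/2\le\pi'\le2\pi$.
\item[ii)] If $\|v\|<\eps$, then $V(d,b+Av)=V(d,b)+\lambda^\circ\cdot Av$.
\item[iii)] Let $\|v\|<\eps/2$ and $u\ge0$, and let $(\lambda,\mu)$ be dual optimal at $(d,b+Av+u)$.
For all $\eta\in\R^N$,
\[
|(\lambda-\lambda^\circ)\cdot A\eta|\le\frac{2\|\eta\|}{\eps}\big[V(d,b+Av+u)-V(d,b+Av)\big].
\]
\item[iv)] Let $\|d'-d\|<\eps$ and $\|v\|<\eps/2$, and let $(b+Av,1)=\sum_i\zeta_ia_i(d')$ with coefficients of any sign.
For all $\phi\in\R^{M+1}$ and $\eta\in\R^N$,
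\[
|\phi\cdot(A\eta,0)|\le\frac{2\|\eta\|}{\eps}\sum_i|\zeta_i|\,|\phi\cdot a_i(d')|.
\]
\end{itemize}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:sens}]
An affine function $f$ with no zero in the open ball of radius $R$ around a point $o$ satisfies
\begin{equation}
\label{eq:affine}
|f(o+\eta)-f(o)|\le|f(o)|\,\|\eta\|/R\qquad\text{for all }\eta.
\end{equation}

For (i), change $d$ into $d'$ one block at a time and apply \eqref{eq:affine} with $R=\eps$ at each step.
Every $P\in\mathcal P$ of type (a) or (b) is multiplied by a factor between $(1-\frac1{4K})^K$ and $(1+\frac1{4K})^K$.
In particular, $S$ remains a basis.
By the Schur complement formula, the reduced cost of $i\notin S$ is, up to a fixed sign, the determinant (b) of $S\cup\{i\}$ divided by the determinant (a) of $S$.
It is therefore identically zero, or it changes by a factor of at most $(\frac{4K+1}{4K-1})^K\le e^{2/3}<2$ in either direction.

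For (ii), use the basis that defines $y^\circ$.
By Cramer's rule, each coordinate of $(b+Av,1)$ in this basis is, up to sign, a determinant (c) divided by a determinant (a).
On $\|v\|<\eps$ it is thus always zero or never zero.
It is nonnegative at $v=0$, so the basis stays feasible, and hence optimal.

For (iii), put $\beta=b+Av$.
By homogeneity we may take $\|\eta\|=\eps/2$.
Part (ii), monotonicity of $V$ in the capacity, and weak duality give
\[
V(d,\beta)+\lambda^\circ\cdot A\eta=V(d,\beta+A\eta)\le V(d,\beta+u+A\eta)\le V(d,\beta+u)+\lambda\cdot A\eta.
\]
The same holds for $-\eta$, which proves the claim.

For (iv), minimize $\sum_i|\zeta_i||\phi\cdot a_i(d')|$ over all representations of $(b+Av,1)$.
This is an LP in the positive and negative parts of $\zeta$, so some minimizer is supported on a basis $S$ for $d'$.
Let $\zeta_i^S(v')$ be the coordinates of $(b+Av',1)$ in $S$.
As in (ii), each is an affine function of $v'$ that is identically zero or has no zero within distance $\eps/2$ of $v$.
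By \eqref{eq:affine}, $|\zeta^S_i(v+\eta)-\zeta^S_i(v)|\le2\|\eta\|\,|\zeta_i^S(v)|/\eps$.
Now apply $\phi$ to
\[
(A\eta,0)=\sum_{i\in S}\big[\zeta^S_i(v+\eta)-\zeta^S_i(v)\big]a_i(d').\qedhere
\]
\end{proof}

The next lemma says that small margins are rare, whatever the value of $b$.

\begin{lemma}
\label{lem:margin}
Under Assumption \ref{ass:density}, $\Pr(\eps(d)<h)\le\kappa h$ for all $h>0$, where $\kappa=\Lambda\bar fNK\,2^{NK+K+M+2}$.
\end{lemma}

\subsection{Noise and surplus in the remaining capacity}
Set $v_1=0$ and $u_1=0$, and for $t<T$ define
\begin{equation}
\label{eq:vu}
v_{t+1}=v_t+\frac{\tilde d_t\tilde x_t-D_t}{T-t},\qquad u_{t+1}=u_t+\frac{\tilde s_t}{T-t}.
\end{equation}
The \emph{noise} $v_t$ records the difference between planned and realized demand.
The \emph{surplus} $u_t\ge0$ records the capacity that the plans left unused.
Both are determined by $H_t$.
If there is no shortage through period $t$, then $b_{t+1}=b_t+(b_t-AD_t)/(T-t)$.
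Since $b_t=A\tilde d_t\tilde x_t+\tilde s_t$, induction gives
\begin{equation}
\label{eq:split}
b_t=b+Av_t+u_t\qquad\text{if there is no shortage before period }t.
\end{equation}

Define the confidence widths, the noise radius and a cutoff by
\[
w_{0t}=0,\quad w_{kt}=4\sqrt{\frac L{m_{kt}+1}}\ \ (k\ge1),\quad
\rho_t=36\sqrt{\frac{KL}{n_t}},\quad n_0=\lceil36^2\Lambda^2KL\rceil,\quad T_0=T-n_0.
\]
We assume $T>n_0$ until the proof of Theorem \ref{thm:main}.
For $t\le T_0+1$ we have $\rho_t\le1/\Lambda$, and we define the event
\[
E_t=\{\|v_\tau\|\le\rho_\tau\text{ for all }\tau\le t\}\cap\{\|d_k-\tilde d_{kt}\|\le w_{kt}\text{ for all }k\}.
\]
On $E_t$ there is no shortage through period $t$.
Indeed, suppose there is none before some $\tau\le t$.
By \eqref{eq:split}, each entry of $b_\tau$ is at least $1/\Lambda$.
Each resource then has at least $n_0/\Lambda\ge1$ units left, which covers period $\tau$.

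\begin{lemma}
\label{lem:width}
On every sample path, the sum of $w_{k_tt}$ over any set of at most $m$ periods is at most $8\sqrt{KLm}$.
\end{lemma}

\begin{lemma}
\label{lem:conc}
With probability at least $1-3/T^2$, the events $E_1,\dots,E_{T_0+1}$ all hold.
\end{lemma}

\section{Regret of the Online Algorithm}
\label{sec:regret}

Our main result is the following. We read $1/0$ as $\infty$.

\begin{theorem}
\label{thm:main}
For every prior,
\begin{equation}
\label{eq:main}
\Reg(\textup{TS-update})\le216\,\Lambda\,\E\min\Big\{\sqrt{KLT},\ \frac{200K^2L}{\eps(d)}\Big\}+2600\,\Lambda^2KL.
\end{equation}
Under Assumption \ref{ass:density}, $\Reg(\textup{TS-update})\le C\ln^2T$, where $C$ depends only on $N,M,K,\Lambda$ and $\bar f$.
\end{theorem}

Inequality \eqref{eq:main} also gives $O(\ln T)$ for any prior with $\E[1/\eps(d)]<\infty$.
To prove the theorem, we write the regret as a sum of one-period terms.
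We bound each term by two deterministic inequalities, and then average over the posterior.

\subsection{Bounding the total regret by one-period terms}
\begin{definition}
The \emph{pseudo regret} of period $t$ is
\[
g_t=V(d,b)+\lambda^\circ\cdot Av_t-r\cdot\tilde x_t-\lambda^\circ\cdot A(\tilde d_t-d)\tilde x_t .
\]
\end{definition}

\begin{proposition}
\label{prop:total}
$\Reg(\textup{TS-update})\le\sum_{t=1}^{T_0}\E[\one_{E_t}g_t]+2n_0+12\Lambda$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:total}]
By \eqref{eq:vu}, $v_t=n_tv_t-n_{t+1}v_{t+1}+\tilde d_t\tilde x_t-D_t$.
Substituting this in $g_t$ and summing gives
\begin{equation}
\label{eq:tele}
\sum_{t=1}^{T_0}\big[V(d,b)-r\cdot\tilde x_t\big]
=\sum_{t=1}^{T_0}g_t+n_0\,\lambda^\circ\cdot Av_{T_0+1}+\lambda^\circ\cdot A\sum_{t=1}^{T_0}(D_t-d\tilde x_t).
\end{equation}
The last term has mean zero given $\theta$.
On $E_{T_0+1}$ the middle term is at most $n_0$.
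On every path $\|v_t\|\le1+\ln T$, so $|g_t|$ and $|\lambda^\circ\cdot Av_t|$ are at most $\Lambda(3+\ln T)$.
By Lemma \ref{lem:conc}, the expectation of \eqref{eq:tele} is at most
\[
\sum_{t\le T_0}\E[\one_{E_t}g_t]+n_0+3\Lambda(3+\ln T)/T.
\]
A shortage occurs by period $T_0$ with probability at most $3/T^2$.
Hence the expected revenue is at least $\E\sum_{t\le T_0}r\cdot\tilde x_t-3/T$.
The last $n_0$ periods add at most $n_0$ to the benchmark.
Finally, $3\Lambda(4+\ln T)/T\le12\Lambda$.
\end{proof}

In the next two subsections we fix $t\le T_0$ and an outcome in $E_t$, and drop the index $t$.
Put $\beta=b+Av$ and $q=b_t=\beta+u$.
All entries of $\beta$ and $q$ are at least $1/\Lambda$.
Let $z=(x,s)$ be the solution that the algorithm's rule would select at $(d,q)$.
Let $y=(\lambda,\mu)$ and $\pi$ belong to the first optimal basis at $(d,q)$, in some fixed order of the column sets.
Define the \emph{value of the surplus} by
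\[
\Gamma=V(d,q)-V(d,\beta).
\]
Write $\eps=\eps(d)$, and define $\tilde z,\tilde y,\tilde\pi,\tilde\Gamma,\tilde\eps$ in the same way from $\tilde d$.
Weak duality at $\beta$ gives
\begin{equation}
\label{eq:gain}
0\le\lambda\cdot u\le\Gamma,\qquad0\le\tilde\lambda\cdot u\le\tilde\Gamma.
\end{equation}
For $h\ge0$, define the \emph{clipped widths}
\[
\omega_k(h)=\begin{cases}0,&\text{if }w_k<\gamma h\text{ and }\rho<h/4,\\ w_k,&\text{otherwise.}\end{cases}
\]
They are nonincreasing in $h$.

\subsection{Regret in re-solving}
We first compare $g$ with $\ip{\tilde z}\pi$, the true reduced cost of the sampled plan at the current capacity.

\begin{proposition}
\label{prop:resolve}
$g\le\ip{\tilde z}{\pi}-\frac12\Gamma+2\Lambda\,\tilde x\cdot\omega(\eps)+2\Lambda\rho\,\one_{\{\rho\ge\eps/4\}}$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:resolve}]
By \eqref{eq:pair} and $A\tilde d\tilde x+\tilde s=q$, we have
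$\ip{\tilde z}\pi=V(d,q)-r\cdot\tilde x-\lambda\cdot A(\tilde d-d)\tilde x$.
Therefore
\[
g=\ip{\tilde z}\pi-\Gamma+\big[V(d,b)+\lambda^\circ\cdot Av-V(d,\beta)\big]
+\sum_k\tilde x_k\,(\lambda-\lambda^\circ)\cdot A(\tilde d_k-d_k).
\]
For every $k$, $(\lambda-\lambda^\circ)\cdot A(\tilde d_k-d_k)\le2\Lambda w_k$.

Suppose that $\rho\ge\eps/4$, so that $\omega(\eps)=w$.
An optimal dual vector at $\beta$ shows that $V(d,b)-V(d,\beta)\le\Lambda\rho$.
The bracket is thus at most $2\Lambda\rho$, and the claim follows.

Suppose that $\rho<\eps/4$.
The bracket vanishes by Proposition \ref{prop:sens}(ii).
If $w_k<\gamma\eps$, then Proposition \ref{prop:sens}(iii) gives $(\lambda-\lambda^\circ)\cdot A(\tilde d_k-d_k)\le2\gamma\Gamma\le\Gamma/2$.
The last sum is thus at most $\Gamma/2+2\Lambda\,\tilde x\cdot\omega(\eps)$.
\end{proof}

\subsection{Regret from sampling the demand}
The next inequality is the central step.
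It holds even when the LP at the current capacity $q$ is degenerate.

\begin{proposition}
\label{prop:sample}
$\ip{\tilde z}\pi+\ip z{\tilde\pi}\le\frac12(\Gamma+\tilde\Gamma)+7\Lambda\,(x+\tilde x)\cdot\omega(\max\{\eps,\tilde\eps\})$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:sample}]
The statement is symmetric in $d$ and $\tilde d$, so assume $\eps\ge\tilde\eps$.
Write $\omega=\omega(\eps)$ and $W=(x+\tilde x)\cdot\omega$.
Define a hybrid demand matrix by
\[
d'_k=\tilde d_k\ \text{ if }\omega_k=0,\qquad d'_k=d_k\ \text{ otherwise}.
\]
Then $\|d'-d\|\le\gamma\eps$, and $\|d'_k-\tilde d_k\|\le\omega_k$ for every $k$.
Let $y'=(\lambda',\mu')$ and $\pi'$ be obtained by evaluating the basis of $y$ at $d'$.
Either $d'=d$ or Proposition \ref{prop:sens}(i) applies, so $\pi/2\le\pi'\le2\pi$.
Together with complementary slackness and \eqref{eq:gain}, this yields
\begin{equation}
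\label{eq:hyb}
\ip z{\pi'}=0,\qquad\|\lambda'\|_1\le2\Lambda,\qquad\lambda'\cdot u\le2\Gamma.
\end{equation}
Set $Z=\ip{\tilde z}{\pi'}+\ip z{\tilde\pi}$.
Both terms are nonnegative, and the left side of the proposition is at most $2Z$.

Let $\eta=(d'-d)x$, so that $\|\eta\|\le\gamma\eps$ and $Ad'x+s=q+A\eta$.
By \eqref{eq:pair} and \eqref{eq:hyb}, $r'\cdot x=y'\cdot(q+A\eta,1)$, where $r'_k=p_k\cdot d'_k$.
Strong duality gives $\tilde r\cdot\tilde x=\tilde y\cdot(q,1)$.
With $\phi=\tilde y-y'$, two more uses of \eqref{eq:pair} give
\begin{align*}
\ip{\tilde z}{\pi'}&=-\phi\cdot(q,1)+\sum_k\tilde x_k\,(A^\top\lambda'-p_k)\cdot(d'_k-\tilde d_k),\\
\ip z{\tilde\pi}&=\phi\cdot(q+A\eta,1)+\sum_kx_k\,(A^\top\tilde\lambda-p_k)\cdot(\tilde d_k-d'_k).
\end{align*}
Here $\|A^\top\lambda'-p_k\|_1\le3\Lambda$ and $\|A^\top\tilde\lambda-p_k\|_1\le2\Lambda$.
Adding the two lines, we obtain
\begin{equation}
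\label{eq:Z}
Z\le\phi\cdot(A\eta,0)+3\Lambda W.
\end{equation}
If $\rho\ge\eps/4$, then $d'=d$ and $\eta=0$, and the proof is complete.

Now let $\rho<\eps/4$, so that $\|v+\eta\|<\eps/2$.
Subtracting the surplus from the slack variables gives a signed representation of a capacity close to $b$:
\[
\big(b+A(v+\eta),\,1\big)=\sum_kx_k\,a_k(d')+\sum_j(s_j-u_j)\,(e_j,0).
\]
On an action column,
$\phi\cdot a_k(d')=\tilde\pi_k-\pi'_k+(A^\top\tilde\lambda-p_k)\cdot(d'_k-\tilde d_k)$.
Hence $|\phi\cdot a_k(d')|\le\tilde\pi_k+\pi'_k+2\Lambda\omega_k$.
On a slack column, $|\phi\cdot(e_j,0)|\le\tilde\lambda_j+\lambda'_j$.
Apply Proposition \ref{prop:sens}(iv) with $v+\eta$ in place of $v$, and then use \eqref{eq:gain} and \eqref{eq:hyb}:
\begin{align*}
\phi\cdot(A\eta,0)&\le2\gamma\big[\ip z{\tilde\pi}+\ip z{\pi'}+(\tilde\lambda+\lambda')\cdot u+2\Lambda W\big]\\
&\le\tfrac1{16}\big[Z+2(\Gamma+\tilde\Gamma)+2\Lambda W\big].
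\end{align*}
Substituting in \eqref{eq:Z} and rearranging gives $2Z\le\frac4{15}(\Gamma+\tilde\Gamma)+\frac{20}3\Lambda W$.
\end{proof}

\subsection{Averaging over the posterior}
We now restore the index $t$.

\begin{proposition}
\label{prop:avg}
For $t\le T_0$,
$\E[\one_{E_t}g_t]\le9\Lambda\,\E[\omega_{k_tt}(\eps)]+2\Lambda\rho_t\Pr(\rho_t\ge\eps/4)$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:avg}]
Given $H_t$, the matrices $d$ and $\tilde d_t$ are independent and identically distributed.
The quantities $v_1,\dots,v_t$, $u_t$, $b_t$ and $w_{kt}$ are determined by $H_t$.
Swapping the two matrices therefore preserves $E_t$, and exchanges $(z,\pi,\Gamma,\eps)$ with $(\tilde z,\tilde\pi,\tilde\Gamma,\tilde\eps)$.
We use this symmetry before and after applying Proposition \ref{prop:sample}:
\begin{align*}
\E[\one_{E_t}\ip{\tilde z}\pi]
&=\tfrac12\E\big[\one_{E_t}(\ip{\tilde z}\pi+\ip z{\tilde\pi})\big]\\
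&\le\E\big[\one_{E_t}\big(\tfrac12\Gamma+7\Lambda\,\tilde x_t\cdot\omega_t(\max\{\eps,\tilde\eps\})\big)\big]
\le\E\big[\one_{E_t}\big(\tfrac12\Gamma+7\Lambda\,\tilde x_t\cdot\omega_t(\eps)\big)\big].
\end{align*}
When this is inserted in Proposition \ref{prop:resolve}, the terms in $\Gamma$ cancel.
The remaining terms are nonnegative, so we may drop $\one_{E_t}$.
Finally, $k_t$ has law $\tilde x_t$ given $(\theta,H_t,\tilde\theta_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $T\le n_0$, the regret is at most $n_0$ and \eqref{eq:main} holds.
Otherwise, fix a sample path and put $m=\min\{T,\,200^2K^3L/\eps^2\}$.

Suppose that $\omega_{k_tt}(\eps)>0$.
Then $k_t\ge1$, and either $w_{k_tt}\ge\gamma\eps$ or $\rho_t\ge\eps/4$.
The first case requires $m_{k_tt}+1\le128^2K^2L/\eps^2$, so it occurs at most $128^2K^3L/\eps^2$ times.
The second requires $n_t\le144^2KL/\eps^2$.
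Since $128^2+144^2<200^2$, there are at most $m$ such periods.
By Lemma \ref{lem:width} and $\sum_{n\le m}n^{-1/2}\le2\sqrt m$,
\[
\sum_{t\le T_0}\omega_{k_tt}(\eps)\le8\sqrt{KLm},\qquad
\sum_{t\le T_0}\rho_t\one_{\{\rho_t\ge\eps/4\}}\le72\sqrt{KLm}.
\]
Propositions \ref{prop:total} and \ref{prop:avg} bound the regret by $216\Lambda\,\E\sqrt{KLm}+2n_0+12\Lambda$.
As $\Lambda\ge2$ and $L\ge1$, this implies \eqref{eq:main}.

Under Assumption \ref{ass:density}, let $c=200K^2L$, and note that $\sqrt{KLT}\le cT$.
By Lemma \ref{lem:margin},
\[
\E\min\{\sqrt{KLT},\,c/\eps\}\le c+\int_c^{cT}\Pr(\eps<c/\xi)\,d\xi\le c\,(1+\kappa\ln T).
\]
This proves the second claim.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In this section demand is \emph{Bernoulli}.
That is, $\theta=d$, and under action $k$ the entries of $D_t$ are independent Bernoulli variables with means $d_{ik}$.
Constants may depend on all the data except $T$.

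\subsection{Optimality of the rate}
The following theorem adapts the argument of \citet{Lai}.
It is stated against $\TR^{opt}$, and by Proposition \ref{prop:bench} it also applies to $\Reg$.

\begin{theorem}
\label{thm:lower}
Let $K\ge2$ and let all entries of $p_1,\dots,p_K$ be positive.
Suppose that the prior has a density bounded away from zero on $[0,1]^{N\times K}$.
There is $c>0$ such that, for all large $T$, every policy satisfies
$\E[\TR^{opt}(d)-\TR^{ALG}(d)]\ge c\ln^2T$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
The difference is nonnegative for every $d$, so we may restrict attention to the cube $Q=(0,1/\Lambda)^{N\times K}$.
On $Q$, always posting the price with the largest $r_k$ causes a shortage with probability at most $Me^{-2T/\Lambda^2}$, by Hoeffding's inequality.
Hence, uniformly on $Q$,
\[
\TR^{opt}(d)-\TR^{ALG}(d)\ge R(d)-O(1),\qquad R(d):=\E_d\sum_{t=1}^T\big(\max_kr_k-r_{k_t}\big).
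\]
Here the policy is continued arbitrarily after a shortage.

The cube contains a point at which $r_1=\dots=r_K$.
Let $d_-$ collect the entries of $d$ other than $d_{11}$.
Let $a(d_-)$ be the value of $d_{11}$ at which $r_1=\max_{k\ge2}r_k$.
By continuity, there are an open box $U\subset(0,1/\Lambda)^{NK-1}$ and $\delta_0>0$ such that $a(d_-)\pm\delta_0\in(\delta_0,1/\Lambda)$ for all $d_-\in U$.

Fix $d_-\in U$ and $T^{-1/4}\le\delta\le\delta_0$, and let $d^\pm$ have $d_{11}=a(d_-)\pm\delta$.
Let $Y$ count the uses of action $1$, and put $\nu=\E_{d^-}Y$.
Then $R(d^-)\ge p_{11}\delta\nu$.
By the chain rule, the relative entropy of the history under $d^-$ with respect to $d^+$ is at most $8\delta^2\nu/\delta_0$.
The Bretagnolle--Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $F$ \citep[Theorem 14.2]{LS}.
Taking $F=\{Y\ge T/2\}$ gives
\[
R(d^-)+R(d^+)\ge\tfrac14p_{11}\delta T\exp(-8\delta^2\nu/\delta_0).
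\]
If $8\delta^2\nu/\delta_0\ge\frac14\ln T$, we use the bound on $R(d^-)$.
Otherwise the last display is at least $p_{11}T^{1/4}/(4\delta)$.
In both cases $R(d^-)+R(d^+)\ge c'(\ln T)/\delta$ for a constant $c'>0$.
Integrating over $d_-\in U$ and $\delta\in[T^{-1/4},\delta_0]$ proves the theorem.
\end{proof}

\subsection{The loss without inventory updating}

\begin{theorem}
\label{thm:fixed}
Let $N=M=1$, $A=1$, $0<b<1$ and $0<p_1<\dots<p_K$.
Let $d_1,\dots,d_K$ be independent and uniform on $[0,1]$.
Then $\Reg(\textup{TS-fixed})=\Omega(\sqrt T)$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The choices of TS-fixed depend on neither $T$ nor the remaining inventory, so let it run forever.
Let $X=(X_1,X_2,\dots)$ be the successive demands at price $p_K$, drawn in advance.
Let $Q_i$ be the posterior of $d_K$ given $X_1,\dots,X_i$, for $i\ge0$.
Call a period \emph{regular} if $\tilde d_K\ge b$.
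Almost surely, the LP of a regular period puts weight $b/\tilde d_K$ on action $K$ and the rest on action $0$.
Define
\[
f_i=Q_i([0,b)),\qquad q_i=\int\min\{1,b/a\}\,Q_i(da)\ge b .
\]

Condition on $(d,X)$.
After $i$ uses of action $K$, a period is irregular with probability $f_i$.
It is regular and uses action $K$ with probability $q_i-f_i>0$.
Otherwise it is regular and uses action $0$.
All periods are therefore regular with probability $\Pi=\prod_{i\ge0}(1-f_i/q_i)$.
Given this event, the waiting times $G_0,G_1,\dots$ between uses of action $K$ are independent and geometric on $\{1,2,\dots\}$, with parameters $q_i$.

Since $Q_i$ is a Beta law, $f_i$ is the probability that a $\mathrm{Binomial}(i+1,b)$ variable exceeds $X_1+\dots+X_i$.
If $d_K>b$, it almost surely decays exponentially, and so $\Pi>0$.
Hence there is $\alpha>0$ such that the event $\{d_K\ge(1+b)/2,\ \Pi\ge\alpha\}$ has probability at least $2\alpha$.

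The variance of $Q_i$ is at most $1/(4(i+3))$, so $\E\int|a-d_K|\,Q_i(da)\le(i+1)^{-1/2}$.
The function $\min\{1,b/a\}$ is $1/b$-Lipschitz.
It follows that
\[
\E\Big[\one_{\{d_K>b\}}\sum_{i<T}|q_i-b/d_K|\Big]\le2\sqrt T/b.
\]
Take a large constant $c$, and put $m=\lfloor(Tb-2c\sqrt T)/d_K\rfloor$.
By the Markov and Chebyshev inequalities, for all large $T$ the following hold together with probability at least $\alpha$:
\[
d_K\ge\frac{1+b}2,\qquad\Pi\ge\alpha,\qquad
\sum_{i<T}\Big|q_i-\frac b{d_K}\Big|\le c\sqrt T,\qquad\sum_{i=1}^mX_i\le Tb-c\sqrt T.
\]
For such $(d,X)$, the sum $G_0+\dots+G_{m-1}$ has mean $\sum_{i<m}1/q_i\ge T-O(\sqrt T)$.
Its variance is $\sum_{i<m}(1-q_i)/q_i^2=\Theta(T)$.
Its terms have bounded third moments, because $q_i\ge b$.
These estimates are uniform in $(d,X)$.
By the Berry--Esseen theorem, the sum exceeds $T$ with probability bounded away from zero.

Thus, with probability bounded away from zero, $d_K>b$ and at most $Tb-c\sqrt T$ units are sold.
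When $d_K>b$, the benchmark equals $p_KTb$, and no sample path earns more.
The instances with $d_K\le b$ contribute at least $-\Lambda$, by Proposition \ref{prop:bench}.
The regret is therefore $\Omega(\sqrt T)$.
\end{proof}

In this single-product problem with $K\ge2$, all three theorems apply.
TS-update has regret $\Theta(\ln^2T)$, no policy has regret of smaller order, and TS-update earns $\Omega(\sqrt T)$ more than TS-fixed.

\section{Concluding Remarks}
\label{sec:con}

We have shown that Thompson sampling with inventory updating has Bayesian regret $O(\ln^2T)$ under any prior with bounded density, and that this rate cannot be improved in general.
It is the same rate as for bandits without constraints.
Inventory constraints with unknown consumption therefore do not change the order of the Bayesian cost of learning, provided that the seller re-solves.

Several questions remain.
First, the bound \eqref{eq:main} has polynomial coefficients, but our estimate of the margin in Lemma \ref{lem:margin} is exponential in the dimensions.
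We have not identified the best coefficient of $\ln^2T$.
Second, a low-dimensional parametric prior violates Assumption \ref{ass:density}.
Inequality \eqref{eq:main} still applies, but the law of the margin must then be studied model by model.
Third, the symmetry in Proposition \ref{prop:avg} requires a correctly specified prior, so it gives no guarantee for each fixed $\theta$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:margin}]
Since $\kappa\ge\Lambda$, we may assume $h\le1/\Lambda\le1/2$.
If $\eps(d)<h$, some $P\in\mathcal P$ has a zero $(d',v)$ with $\|d'-d\|<h$ and $\|v\|<h$.
We claim that $P(\cdot,0)$ is a nonzero polynomial with a zero within distance $2\Lambda h$ of $d$.
This is clear for types (a) and (b), which do not involve $v$.

Let $P$ have type (c), with column set $S$.
If $S$ consisted of all $M$ slack columns, $P$ would be a nonzero constant.
So there is a resource $j$ whose slack column is not in $S$.
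Put $\sigma=b_j+(Av)_j\ge1/\Lambda$, and define a linear map on $\R^{M+1}$ by
\[
G\xi=\xi-\frac{\xi_j}{\sigma}\,(Av,0).
\]
Its determinant is $b_j/\sigma\ne0$.
It fixes $a_0$ and the slack columns in $S$, and sends $(b+Av,1)$ to $(b,1)$.
It sends $a_k(d')$ to $a_k(d'')$, where $d''_k=d'_k-v\,(Ad'_k)_j/\sigma$.
Therefore
\[
P(d'',0)=(b_j/\sigma)\,P(d',v).
\]
This identity holds for every $d'$ and every small $v$.
If $P(\cdot,0)$ were identically zero, then $P$ would be too, which is excluded.
At the given zero, $\|d'\|\le3/2$, so $\|d''-d\|\le h+\frac32\Lambda h\le2\Lambda h$.
The claim follows.

Now let $F$ be a nonzero polynomial on $\R^n$, $n=NK$, that is affine in each variable.
Suppose that $F$ has a zero in the cube $d+[-\delta,\delta]^n$.
The values of $F$ on this cube are convex combinations of its values at the vertices.
The vertex values thus cannot all have the same strict sign, and $F$ vanishes somewhere on an edge.

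Fix one of the $n2^{n-1}$ edges of $[-\delta,\delta]^n$, say in direction $i$.
For almost every choice of the other coordinates of $d$, $F$ has at most one zero on the line through the translated edge.
That zero lies on the edge only if the $i$th coordinate of $d$ is in an interval of length $2\delta$.
Hence the points of $[0,1]^n$ within distance $\delta$ of a zero of $F$ have volume at most $n2^n\delta$.
Take $\delta=2\Lambda h$, multiply by $\bar f$, and sum over the at most $2^{K+M+1}$ members of $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:width}]
Suppose that action $k\ge1$ is used in $\ell_k$ of the periods.
The corresponding values of $m_{kt}+1$ are distinct positive integers.
The sum is therefore at most
$\sum_k\sum_{i=1}^{\ell_k}4\sqrt{L/i}\le8\sqrt L\sum_k\sqrt{\ell_k}\le8\sqrt{KLm}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $\hat d_{kt}$ be the average demand observed under action $k$ before period $t$.
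Let $\mathcal C_t$ be the set of matrices $d'$ such that $\|d'_k-\hat d_{kt}\|\le\sqrt{2L/m_{kt}}$ for every $k\ge1$ with $m_{kt}\ge1$.
Apply Hoeffding's inequality with a union bound over products, actions and sample sizes.
This gives $\Pr(d\notin\mathcal C_t)\le2NKTe^{-4L}\le T^{-3}$.
The set $\mathcal C_t$ is determined by $H_t$, so the same bound holds for $\tilde d_t$.
If both matrices lie in $\mathcal C_t$, then
\begin{equation}
\label{eq:close}
\|d_k-\tilde d_{kt}\|\le w_{kt}\qquad\text{for all }k.
\end{equation}
This uses $8L/m\le16L/(m+1)$ for $m\ge1$, and $w_{kt}\ge1$ for an unused price.
Thus \eqref{eq:close} holds for all $t$ with probability at least $1-2/T^2$.

Next, \eqref{eq:vu} gives
\[
v_t=\sum_{\tau<t}\frac{(\tilde d_\tau\tilde x_\tau-\tilde d_{k_\tau\tau})+(d_{k_\tau}-D_\tau)}{T-\tau}
+\sum_{\tau<t}\frac{\tilde d_{k_\tau\tau}-d_{k_\tau}}{T-\tau}.
\]
In the first sum, each numerator has entries in $[-2,2]$ and has mean zero given $(\theta,H_\tau,\tilde\theta_\tau)$.
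Also, $\sum_{\tau<t}(T-\tau)^{-2}\le2/n_t$.
By Azuma's inequality, an entry of this sum exceeds $8\sqrt{L/n_t}$ in absolute value with probability at most $2e^{-4L}$.
The union over all entries and periods has probability at most $T^{-3}$.

Split the second sum into the blocks $2^in_t\le T-\tau<2^{i+1}n_t$, $i\ge0$.
When \eqref{eq:close} holds in all periods, Lemma \ref{lem:width} bounds its norm by
\[
\sum_{i\ge0}\frac{8\sqrt{KL\,2^in_t}}{2^in_t}\le28\sqrt{\frac{KL}{n_t}}.
\]
The two bounds add up to at most $\rho_t$, and the total failure probability is at most $3/T^2$.
\end{proof}

\end{document}
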